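# On High-order Model Regularization when the Nonsmooth Structure is Hidden

Claude

*Autonomous unpublished manuscript*

**Abstract**

High-order regularization finds approximate KKT points in $O(\varepsilon^{-\nu/(\nu-1)})$ evaluations when a model that is accurate to order $\nu$ is supplied. This paper treats nonsmooth nonconvex objectives for which no model is supplied. The objective is computed by an unknown program of size $t$, made of maxima and of operations with bounded derivatives and Hölder smoothness $\nu>1$. Only its values and subgradients are observed. We prove that a Goldstein $(\delta,\varepsilon)$-stationary point can be found at the cost of the smooth case, multiplied by a factor that is polynomial in the conditioning of the program and quasi-polynomial in $t$ and $\log(1/(\varepsilon\delta))$. Thus, the factor $1/\delta$ in the bounds for Lipschitz functions disappears. The result extends to known smooth constraints, given a feasible initial point and small enough $\delta$, without convexity or constraint qualifications. A lower bound for randomized algorithms shows that, in the worst case over the parameters of the class, the exponent $\nu/(\nu-1)$ is optimal and the quasi-polynomial factor cannot be replaced by a polynomial. Only evaluations are counted. The work between evaluations is not polynomial.

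## 1 Introduction

This paper is concerned with the number of evaluations needed to find a stationary point of a function that has kinks, when the method is told neither where the kinks are nor how they are combined.

For functions whose $p$-th derivatives are Hölder continuous with exponent $\beta$, regularized Taylor models give the bound $O(\varepsilon^{-\nu/(\nu-1)})$, where $\nu=p+\beta$ [2, 4]. For $\beta=1$ this is optimal in high dimension [3]. Martínez [18] proved the same bound for arbitrary models and nonconvex constraints. In his framework, a known nonsmooth or semismooth expression is meant to be copied into the model. The theory of composite functions [5] also relies on separate access to the smooth and nonsmooth parts. However, the concluding section of [18] points to objectives in which such expressions are mixed with algorithms and simulations. If the mixture is a black box, there is nothing to copy.

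For black-box Lipschitz functions the standard goal is Goldstein $(\delta,\varepsilon)$-stationarity [8]. Up to logarithms, it can be reached in $O(\delta^{-1}\varepsilon^{-3})$ evaluations [6, 20], or in $O(n\delta^{-1}\varepsilon^{-2})$ evaluations in dimension $n$ [6]. Kornowski [14] showed that the first bound is sharp for zero-respecting algorithms in high dimension, in a range of $\delta$ and $\varepsilon$. Deterministic methods need exponentially many evaluations in $n$ [7, 15]. The factor $1/\delta$ is also present in the bound of [13] for differences of convex functions, and in that of [11] for neural circuits whose description is available.

We will consider functions computed by an unknown program made of maxima and smooth operations. These are essentially the abs-smooth functions of algorithmic differentiation [9]. A program of size $t$ may have exponentially many smooth pieces. Let $L$ be its Hölder constant, $\Gamma$ a bound on its amplification of perturbations, and $\Delta$ the initial optimality gap. The step length and the complexity of the smooth theory are
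$$\bar r=(\varepsilon/L)^{\frac1{\nu-1}}\qquad\text{and}\qquad T=\frac{\Delta}{\varepsilon\bar r}=\Delta L^{\frac1{\nu-1}}\varepsilon^{-\frac{\nu}{\nu-1}} .$$
Theorem 2.1 gives a randomized method whose expected number of evaluations is at most
$$(1+T)\,(t\Gamma)^{c}\,(ct\Lambda)^{\log_\nu\Lambda+c},$$
where $\Lambda$ is logarithmic in $1/\delta$, $1/\varepsilon$, and the parameters of the program, and $c$ depends only on $p$ and $\beta$. For a fixed program and $\delta$ equal to any fixed power of $\varepsilon$, this is $\varepsilon^{-\nu/(\nu-1)-o(1)}$. No derivative of order higher than one is evaluated. With known smooth constraints, a feasible initial point, and small enough $\delta$, the method obtains the Approximate KKT conditions of [18], with a Goldstein subgradient in place of the gradient.

The unusual last factor is inherent in the problem. Take $\Gamma=t^2$, $T=t^{\alpha_1}$, and $\bar r/\delta=t^{\alpha_2}$, with $\alpha_1\ge2$, $\alpha_2\ge1$, and the other parameters as in Corollary 2.1. For large $t$, the randomized complexity is
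$$t^{\,\alpha_1+\log_\nu\alpha_2\,\pm\,O(1)},$$
where the $O(1)$ term does not depend on $\alpha_1$ or $\alpha_2$. So the smoothness order governs the problem twice: it gives the exponent of $\varepsilon$, and it is the base of the logarithm that measures the cost of a small $\delta$. With $\delta=2^{-t}$ and the other parameters polynomial in $t$, the worst-case complexity is $t^{\Theta(\log t)}$.

The method keeps a list of candidate models and minimizes their regularized median. Either the objective decreases, or the same method, run on a much smaller ball, finds a point that refutes half of the list. Halving a list of hypotheses is a classical idea in learning theory [17]. Komargodski, Naor, and Yogev [12] used it to solve total search problems with a short hidden description in few queries. Our objectives have no finite description, since they contain arbitrary smooth functions, and this is why a recursion over scales is needed. At the smallest scale we use the cutting-plane step of [6] with a different line search. The lower bound borrows the idea of a chain of hidden directions from [3] and that of a hidden exit from a cone from [16].

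**Notation**

$\|\cdot\|$ is the Euclidean norm, $B(x,r)$ is the closed ball, and $z_+=\max\{z,0\}$. Maxima and minima of vectors are taken componentwise.

$\partial f$ is the Clarke subdifferential and $\partial_\delta f(x)=\operatorname{conv}\bigcup_{y\in B(x,\delta)}\partial f(y)$. The point $x$ is $(\delta,\varepsilon)$-stationary if $\|g\|\le\varepsilon$ for some $g\in\partial_\delta f(x)$.

We fix $p\in\{1,2,\dots\}$, $\beta\in(0,1]$, and $\nu=p+\beta$. The letter $c$ denotes positive constants that depend only on $p$ and $\beta$ and may change from line to line.

## 2 Main results

Let $h_E$ and $h_I$ be known, continuously differentiable vector functions on $\mathbb R^n$. We consider the problem
$$\text{Minimize } f(x)\ \text{ subject to }\ h_E(x)=0\ \text{ and }\ h_I(x)\le 0. \tag{1}$$
We are given a feasible point $x^0$ and a number $\Delta\ge f(x^0)-\inf_{\mathbb R^n}f$. An *evaluation* at $x$ returns $f(x)$ and an arbitrary element of $\partial f(x)$. As in [18], subproblems and evaluations of the constraints are not counted.

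A *program* sets $v_i=x_i$ for $i\le n$ and $v_i=\varphi_i(v_1,\dots,v_{i-1})$ for $n<i\le m$. Each operation $\varphi_i$ is either the maximum of two earlier variables or a $C^p$ function of $k_i\ge1$ of them. The *size* of the program is $n$, plus the number of maxima, plus the number $\sum_i\binom{k_i+p}{p}$ of Taylor coefficients of the smooth operations. For $e\in\mathbb R^m$, let $v_i(x,e)$ be the variables obtained when $e_i$ is added to the result of step $i$, for every $i$.

The class $\mathcal P(t,\Gamma,G,K,L)$ consists of the functions $f(x)=G\,v_m(x,0)$ given by a program of size at most $t$ with the following properties.

**A1.** $|v_i(x,e)-v_i(x,0)|\le\Gamma\|e\|_1$ for all $i$, $x$, and $e$.

**A2.** The partial derivatives of orders $1,\dots,p$ of the smooth operations are bounded by $K$ in modulus. Those of order $p$ are $\beta$-Hölder with constant $L/G$.

Here $t\ge2$, $\Gamma\ge1$, and $K\ge\max\{1,G,L/G\}$. The factor $G>0$ is the unit in which $f$ is measured. For example, sums of absolute values of smooth functions with bounded derivatives, and minima of maxima of such functions, belong to the class with $\Gamma$ polynomial in $t$ and $K$. The algorithm knows the parameters of the class and nothing else about the program.

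We assume throughout that $0<\varepsilon\le\min\{1,G,L\}$ and $0<\delta\le\bar r$, with $\bar r$ and $T$ as in the Introduction. We write
$$W=t\Gamma,\qquad \Lambda=\log_2\frac{WK}{\varepsilon\delta},\qquad \ell=\min\{j\ge1:\ \nu^j\ge(\nu-1)\log_W(\bar r/\delta)\}. \tag{2}$$
Then $\ell\le\log_\nu\Lambda+c$. By A1, $f$ is Lipschitz with constant $WK$.

The algorithm works with $F=f+P$, where $P:\mathbb R^n\to[0,\infty]$ is a known lower semicontinuous function with $P(x^0)=0$ that accounts for the constraints. It uses radii $1\ge r_1>\dots>r_{\ell+1}>0$ with $r_{j+1}\le r_j/2$, and the numbers
$$\gamma_j=8^{\,j-\ell-2}\varepsilon,\qquad \eta_j=\gamma_jr_{j+1}.$$
For each $j\le\ell$ it uses a list $\mathcal M_j$ of at most $N$ continuous functions that vanish at the origin, where $N\ge2$. We require that, for every $\bar x$, some $M\in\mathcal M_j$ satisfies
$$|f(x)-f(\bar x)-M(x-\bar x)|\le\eta_j\quad\text{for all }x\in B(\bar x,r_j). \tag{3}$$
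This differs from the model assumptions of [18] in two ways. The accurate model is not identified, and nothing is required of its gradient.

The task of the procedure $\mathrm{Descent}(j,\bar x)$ is to return a point $x$, together with $f(x)$, such that
$$\|x-\bar x\|\le r_j\quad\text{and}\quad F(x)\le F(\bar x)-\gamma_jr_j. \tag{4}$$
The call $\mathrm{Descent}(\ell+1,\bar x)$ is the *basic step*, which will be specified later. It either fulfills (4) or stops the whole algorithm with an acceptable solution.

**Algorithm 2.1**

Evaluate $f(x^0)$ and compute $x^{k+1}=\mathrm{Descent}(1,x^k)$ for $k=0,1,\dots$ until a basic step stops. For $j\le\ell$, $\mathrm{Descent}(j,\bar x)$ is as follows.

**Step 1.** Set $\mathcal V\leftarrow\mathcal M_j$.

**Step 2.** Let $M_{\bar x}(x)$ be $f(\bar x)$ plus the lower median of the numbers $M(x-\bar x)$, $M\in\mathcal V$. Compute a global solution $x$ of
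$$\text{Minimize } M_{\bar x}(x)+P(x)+4\gamma_j\|x-\bar x\|\ \text{ subject to }\ x\in B(\bar x,r_j). \tag{5}$$

**Step 3.** Evaluate $f(x)$. If $|f(x)-M_{\bar x}(x)|>\eta_j$, set $z\leftarrow x$ and go to Step 5. Otherwise, if (4) holds, return $x$.

**Step 4.** Set $z\leftarrow\mathrm{Descent}(j+1,x)$.

**Step 5.** Delete from $\mathcal V$ every $M$ such that $|f(z)-f(\bar x)-M(z-\bar x)|>\eta_j$. Go to Step 2.

The decrease obtained at Step 4 is tiny. The first lemma shows that it is nevertheless enough to refute the median model.

**Lemma 2.1** *Assume that (3) holds. Then Algorithm 2.1 stops after at most*
$$\Big(1+\frac{\Delta}{\gamma_1r_1}\Big)(1+\log_2N)^{\ell} \tag{6}$$
*basic steps. The number of evaluations at Step 3 is at most twice (6). Every basic step is called at a point $\bar x$ with $P(\bar x)\le\Delta+1$.*

*Proof* The median is continuous, so (5) has a solution. Suppose that Step 4 is reached. Comparing $x$ with $\bar x$ in (5), and using both tests of Step 3, we get
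$$F(\bar x)-\gamma_jr_j<F(x)\le F(\bar x)+\eta_j-4\gamma_j\|x-\bar x\|. \tag{7}$$
Since $\eta_j\le\gamma_jr_j$, this gives $\|x-\bar x\|<r_j/2$. Hence the point $z$ returned at Step 4 is feasible for (5). By the optimality of $x$, Step 3, and (4) at level $j+1$,
$$M_{\bar x}(z)+P(z)\ \ge\ F(x)-\eta_j-4\gamma_jr_{j+1}\ \ge\ F(z)+8\eta_j-5\eta_j .$$
Therefore $|f(z)-M_{\bar x}(z)|>\eta_j$ whenever Step 5 is reached, from Step 3 or from Step 4.

By the definition of the median, Step 5 deletes at least half of $\mathcal V$. A model that satisfies (3) is never deleted. So each call executes Step 5 at most $\log_2N$ times, and Steps 3 and 4 at most $1+\log_2N$ times each. By (4), there are at most $1+\Delta/(\gamma_1r_1)$ calls at level 1. Both counts follow.

Finally, by (7), each basic step is called at a point where $F\le F(x^0)+\sum_j\eta_j\le f(x^0)+1$. This gives the bound on $P$. □

The next lemma provides the lists. Their logarithmic size is nearly linear in $t$, however many smooth pieces $f$ has.

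**Lemma 2.2** *Let $L_1=W^{3\nu+2}L$ and let $r>0$ satisfy $L_1r^{\nu-1}\le\varepsilon$. There is a list $\mathcal M(r)$ of continuous functions that vanish at the origin, with*
$$\log_2|\mathcal M(r)|\le ct\log_2\frac{WK}{\varepsilon r},$$
*such that, for all $f\in\mathcal P(t,\Gamma,G,K,L)$ and all $\bar x$, some $M\in\mathcal M(r)$ satisfies*
$$|f(\bar x+s)-f(\bar x)-M(s)|\le L_1r^\nu\quad\text{whenever }\|s\|\le r.$$

*Proof* Define $\eta=(L/G)r^\nu$. From $\varepsilon\le L$ and $\varepsilon\le G$ we obtain, respectively,
$$2Wr\le1\quad\text{and}\quad W^{3\nu+2}\eta\le r. \tag{8}$$
Write the program in terms of the increments $u_i=v_i-v_i(\bar x,0)$, with input $s$, and modify it as follows. Replace each smooth operation by its Taylor polynomial of degree $p$ at $u=0$, with the coefficients rounded towards zero to multiples of $\eta$. Each maximum has the form $\max\{u_a,u_b-\zeta\}$ with $\zeta\ge0$. Replace $\zeta$ by $\min\{\zeta,4Wr\}$, rounded down to a multiple of $\eta$. Let $M(s)$ be $G$ times the output of the modified program. Then $M$ is continuous and $M(0)=0$.

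The modified program is determined by its wiring, for which there are at most $t^{ct}$ choices, and by at most $t$ multiples of $\eta$ in $[-2K,2K]$. Let $\mathcal M(r)$ be the set of all functions that arise in this way. Since $1/\eta\le K/(\varepsilon r^\nu)$, its size is as claimed.

Suppose that the arguments of an operation are at most $2Wr$ in modulus. Then the truncation of $\zeta$ has no effect, and the modification changes the result by at most
$$(L/G)(2tWr)^\nu+t\eta\le W^{3\nu+1}\eta. \tag{9}$$
The variables of the modified program are $v_i(\bar x,e)-v_i(\bar x,0)$, where $e_i=s_i$ for $i\le n$ and $e_i$ is the change caused by modifying operation $i$ for $i>n$. If (9) bounds all the changes made before some step, then A1 and (8) show that the arguments of that step are at most $\Gamma(\|s\|_1+r)\le2Wr$ in modulus. By induction, (9) bounds all the changes.

Applying A1 at $\bar x+s$, we conclude that the error of $M$ is at most $G\Gamma tW^{3\nu+1}\eta=L_1r^\nu$. □

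We now construct the basic step. For a general Lipschitz function, the line search of [6] costs a multiple of $1/\varepsilon$, which would spoil the exponent. For programs, its cost can be made logarithmic in $1/\varepsilon$.

**Lemma 2.3** *Let $f\in\mathcal P(t,\Gamma,G,K,L)$, $\bar x,w\in\mathbb R^n$, $0<r\le\delta$, and $\tilde f(x)=f(x)+w^Tx$. With an expected number of at most $c(t\Lambda)^2$ evaluations, one can find either $g\in\partial_\delta f(\bar x)$ with $\|g+w\|\le\varepsilon$, or $x\in B(\bar x,r)$ with $\tilde f(x)\le\tilde f(\bar x)-\varepsilon r/4$.*

*Proof* If $\|w\|>WK+1$, take $x=\bar x-rw/\|w\|$. So we may assume that $\tilde f$ is Lipschitz with constant $3WK$.

We first describe the line search. Given $\|s\|\le1$ with $\tilde f(\bar x+rs)>\tilde f(\bar x)-\varepsilon r/4$, it finds a subgradient $g$ of $f$ at a point of $[\bar x,\bar x+rs]$ such that
$$(g+w)^Ts>-3\varepsilon/4. \tag{10}$$

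Replacing every maximum by one of its arguments produces at most $2^t$ functions $f_\sigma$ of class $C^1$, and $f$ is a continuous selection of them. Consequently [19, Proposition 4.3.1],
$$\partial f(y)\subseteq\operatorname{conv}\{\nabla f_\sigma(y): f_\sigma(y)=f(y)\}. \tag{11}$$
By A2 and the chain rule, $\|\nabla f_\sigma(y)-\nabla f_\sigma(y')\|\le(tK)^{ct}\|y-y'\|^\beta$ when $\|y-y'\|\le1$.

Let $\psi(\alpha)=\tilde f(\bar x+\alpha s)+\varepsilon\alpha/2$, and define $\psi_\sigma$ in the same way from $f_\sigma$. Then $\psi(r)-\psi(0)>\varepsilon r/4$. Bisect $[0,r]$ repeatedly, keeping the half on which $\psi$ has the larger increment. After $ct\Lambda$ bisections we have an interval $[a,b]$ with $\psi(b)-\psi(a)>\varepsilon(b-a)/4$, on which every $\psi_\sigma'$ varies by at most $\varepsilon/8$.

Call $\alpha\in[a,b]$ *bad* if some $g\in\partial f(\bar x+\alpha s)$ violates (10). In that case, by (11), there is $\sigma$ with $\psi_\sigma(\alpha)=\psi(\alpha)$ and $\psi_\sigma'(\alpha)\le-\varepsilon/4$. This $\psi_\sigma$ is strictly decreasing on all of $[a,b]$. Therefore, a sequence of bad points along which both $\alpha$ and $\psi(\alpha)$ increase has at most $2^t$ terms.

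Draw $\zeta$ uniformly from $[\psi(a),\psi(b))$. Bisect $[a,b]$ another $k=\lceil t+6+\Lambda\rceil$ times, keeping the right half if and only if $\psi\le\zeta$ at the midpoint. The final left endpoint $\alpha(\zeta)$ is nondecreasing in $\zeta$. Since $\psi>\zeta$ at the final right endpoint, and $\psi$ is Lipschitz with constant $4WK$,
$$\zeta-\eta<\psi(\alpha(\zeta))\le\zeta,\qquad\text{where }\eta=4WK(b-a)2^{-k}.$$
Thus, increasing $\zeta$ by at least $\eta$ strictly increases both $\psi(\alpha(\zeta))$ and $\alpha(\zeta)$. It follows that the levels $\zeta$ for which $\alpha(\zeta)$ is bad are covered by $2^t$ intervals of length $2\eta$. Their probability is at most $2^{t+5-k}WK/\varepsilon\le1/2$. We repeat the draw until the subgradient returned at $\bar x+\alpha(\zeta)s$ satisfies (10). The expected cost of the line search is at most $ct\Lambda$.

Now maintain a finite set $S\subseteq\partial_\delta f(\bar x)+w$, initially empty, and let
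$$C=\{s:\ \|s\|\le1,\ q^Ts\le-3\varepsilon/4\ \text{ for all }q\in S\}.$$
If the element $q^*$ of least norm in $\operatorname{conv}S$ has $\|q^*\|\le\varepsilon$, we are done. Otherwise $q^Tq^*/\|q^*\|>\varepsilon$ for all $q\in S$, so $C$ contains the ball with center $-\frac78q^*/\|q^*\|$ and radius $\varepsilon/(24WK)$.

Let $s$ be the centroid of $C$. Either $x=\bar x+rs$ gives the required decrease, or the line search gives (10) and we add $g+w$ to $S$. By Grünbaum's theorem [10], a halfspace that excludes the centroid of a convex body contains at most a fraction $1-1/\mathrm e$ of its volume. Hence there are at most $cn\Lambda\le ct\Lambda$ rounds. □

These three lemmas give the upper bound. The constraints enter through
$$P(x)=\frac{\Delta+1}{\varepsilon_f^2}\big(\|h_E(x)\|^2+\|h_I(x)_+\|^2\big),$$
where $\varepsilon_f\in(0,1]$ is the feasibility tolerance. We ask that $\delta$ be so small that
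$$\|\nabla P(y)-\nabla P(x)\|\le\varepsilon/8\quad\text{whenever } P(x)\le\Delta+1\text{ and }\|y-x\|\le\delta. \tag{12}$$
Without constraints, (12) is void. If the Jacobians $h_E'$ and $h_I'$ are bounded and Lipschitz, it holds when $\delta$ is at most a constraint-dependent constant times $\varepsilon\varepsilon_f^2/(\Delta+1)$. Reducing $\delta$ only strengthens the conclusion below.

**Theorem 2.1** *Assume that $f\in\mathcal P(t,\Gamma,G,K,L)$ and that (12) holds. With suitable radii, lists, and basic step, Algorithm 2.1 finds, with probability one, $x$, $g\in\partial_\delta f(x)$, $\lambda$, and $\mu\ge0$ such that*
$$\|g+h_E'(x)^T\lambda+h_I'(x)^T\mu\|\le\varepsilon, \tag{13}$$
$$\|h_E(x)\|\le\varepsilon_f,\quad\|h_I(x)_+\|\le\varepsilon_f,\quad\|\min\{\mu,-h_I(x)\}\|\le\varepsilon_f. \tag{14}$$
*The expected number of evaluations is at most*
$$\Big(1+\Delta L^{\frac1{\nu-1}}\varepsilon^{-\frac\nu{\nu-1}}\Big)\,W^{c}\,(ct\Lambda)^{\ell+2}. \tag{15}$$

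*Proof* Define
$$r_j=(\gamma_1/L_1)^{\frac1{\nu-1}}\;W^{-\frac{\nu^{j-1}}{\nu-1}},\qquad j=1,\dots,\ell+1.$$
Then $r_1\le\bar r\le1$, $r_{j+1}/r_j=W^{-\nu^{j-1}}\le1/2$, and $L_1r_j^{\nu-1}\le\varepsilon$. Moreover,
$$L_1r_j^\nu=\gamma_1r_{j+1}\le\eta_j .$$
So the lists $\mathcal M_j=\mathcal M(r_j)$ of Lemma 2.2 satisfy (3). By the definition of $\ell$ we have $r_{\ell+1}\le\delta$, and by its minimality $\log_2(1/r_{\ell+1})\le c\Lambda$. Hence we may take $\log_2N\le ct\Lambda$.

For the basic step at $\bar x$, use Lemma 2.3 with $r=r_{\ell+1}$ and $w=\nabla P(\bar x)$. Inductively, by Lemma 2.1, $P(\bar x)\le\Delta+1$. If Lemma 2.3 returns a point $x$, then (12) gives $F(x)\le F(\bar x)-\varepsilon r/8$, which is (4).

If it returns $g$, stop with $x=\bar x$, $\lambda=\rho\, h_E(\bar x)$, and $\mu=\rho\, h_I(\bar x)_+$, where $\rho=2(\Delta+1)/\varepsilon_f^2$. Then (13) is the inequality $\|g+w\|\le\varepsilon$. Since $\min\{\mu,-h_I(\bar x)\}=-h_I(\bar x)_+$, (14) follows from $P(\bar x)\le\Delta+1$.

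Finally,
$$\frac{\Delta}{\gamma_1r_1}=T\cdot8^{\frac{(\ell+1)\nu}{\nu-1}}\,W^{\frac{3\nu+3}{\nu-1}},$$
so (15) follows from Lemmas 2.1 and 2.3. □

If $f$ is differentiable, with kinks only in its derivatives, the method can be made deterministic and its cost does not depend on the constraints.

**Theorem 2.2** *Assume that $f\in\mathcal P(t,\Gamma,G,K,L)$ is of class $C^1$ and that $\|\nabla f(y)-\nabla f(x)\|\le\varepsilon/8$ whenever $\|y-x\|\le\delta$. Then a deterministic version of Algorithm 2.1 obtains (13) and (14), with $g=\nabla f(x)$, in at most (15) evaluations. This holds for every $\varepsilon_f>0$, without assuming (12).*

*Proof* Let $P$ be $0$ on the feasible set and $+\infty$ outside it, and keep the same radii and lists. In the basic step, with $r=r_{\ell+1}$, let $y$ minimize
$$\nabla f(\bar x)^T(y-\bar x)+\frac{\varepsilon}{4r}\|y-\bar x\|^2$$
over the feasible points of $B(\bar x,r)$. If $\|y-\bar x\|=r$, then $f(y)\le f(\bar x)-\varepsilon r/4+\varepsilon r/8$, which is (4).

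Otherwise, $y$ is a local minimizer of this quadratic on the feasible set. Every local minimizer of a smooth problem is a limit of points at which the KKT residuals, with suitable multipliers, tend to zero [1]. So, without evaluating $f$ again, we can choose $x\in B(\bar x,r)$, $\lambda$, and $\mu\ge0$ that satisfy (14) and for which the gradient of the Lagrangian of the quadratic problem has norm at most $\varepsilon/8$. The left-hand side of (13) is then at most $\varepsilon/8+\varepsilon/2+\varepsilon/8$, and we stop. □

**Remark**

A single list, accurate enough to be refuted by a step of length $\delta$, is valid only on a ball of radius about $(\varepsilon\delta/L_1)^{1/\nu}$. Halving without recursion therefore leaves a factor $\delta^{-1/\nu}$. Each additional level divides that exponent by $\nu$ and multiplies the cost by about $t$. We will now see that this trade cannot be avoided.

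From here on there are no constraints and $x^0=0$. An evaluation may return anything determined by the germ of $f$ at the query point, such as the whole subdifferential and all the derivatives that exist.

**Theorem 2.3** *There is a constant $c_0$, depending only on $p$ and $\beta$, with the following property. Let $H\ge2$ and $q_1,q_2\ge0$ be integers with $J=q_1+q_2\ge1$. Assume that*
$$t\ge c_0J^2H\log_2H,\qquad T\ge t\,(1000H)^{q_1},\qquad \bar r/\delta\ge t\,(1000H)^{\frac{\nu^{q_2}-1}{\nu-1}}. \tag{16}$$
*Consider any randomized algorithm that makes fewer than $H^J$ evaluations. There is $f\in\mathcal P(t,t^2,\varepsilon,tL/\varepsilon,L)$, with $f(0)-\inf f\le\Delta$, for which its output is $(\delta,\varepsilon)$-stationary with probability at most $1/4$.*

The proof requires a construction and three lemmas. Define
$$a_0=(1000H)^{q_1},\qquad a_j=\frac{\min\{a_{j-1},a_{j-1}^\nu\}}{1000H},\qquad \omega=\frac{a_J}{100JH},\qquad d=\lceil\log_2(8JH^{J+1})\rceil .$$
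Thus $a_{q_1}=1$ and $a_J=(1000H)^{-(\nu^{q_2}-1)/(\nu-1)}$.

The variable $x$ consists of blocks $x_{jk}\in\mathbb R^d$, where $j=1,\dots,J$ is the *level* and $k=1,\dots,H$. The *nodes* of level $j$ are the integers $\kappa=0,\dots,H^{j-1}-1$. The *children* of $\kappa$ are the nodes $H\kappa,\dots,H\kappa+H-1$ of the next level. Each node has $H$ *keys* $u_{j\kappa k}\in\{-1,1\}^d$. A block *matches* a key if all its coordinates are nonzero and have the signs of the key.

Fix two $C^\infty$ functions $\chi$ and $R$ on $\mathbb R$, both Lipschitz with constant $5$. The function $\chi$ has values in $[0,1]$, satisfies $\chi(0)=1$, and vanishes outside $(-\frac14,\frac14)$. The function $R$ vanishes on $[-\frac14,\frac14]$ and satisfies $R(\theta+1)=R(\theta)+1$. Starting from $\theta_1=0$, define for $j=1,\dots,J$
$$A_j=a_j\sum_\kappa\chi(\theta_j-\kappa),\qquad S_{jk}=a_j\sum_\kappa\chi(\theta_j-\kappa)\,u_{j\kappa k},\qquad D_{jk}=A_j-\|x_{jk}-S_{jk}\|_\infty,$$
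$$\pi_{jk}=\min\{1,(3D_{jk}/a_j-1)_+\},\qquad \tau_j=\sum_k\pi_{jk},\qquad\theta_{j+1}=HR(\theta_j)+\tau_j,$$
where $\kappa$ runs over the nodes of level $j$. With $\tau_{J+1}=H$, let
$$b_{jk}=\omega\min\Big\{\tau_j-k+\frac54,\ \tau_{j+1}-H+\frac14\Big\}\in[-\omega H,\ \omega/4]$$
and
$$\Phi(x)=\sum_{j,k}\Big(\|x_{jk}\|_\infty-3\,(D_{jk}+b_{jk})_+\Big). \tag{17}$$

Each term of (17) is a cone with a well hidden in the orthant of its key, and $\tau_j$ counts the wells of level $j$ that have been entered. The next well becomes visible from the apex only when level $j+1$ is complete. Entering it advances $\theta_{j+1}$, which replaces the keys of level $j+1$, so that level must be solved again.

We will use the following estimate twice. If $\theta_j$ changes by $\vartheta$ and the blocks of level $j$ are fixed, then
$$D_{jk},\ \tau_j,\ \theta_{j+1}\ \text{ change by at most }\ 10a_j|\vartheta|,\ \ 30H|\vartheta|,\ \ 35H|\vartheta|,\ \text{ respectively.} \tag{18}$$

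**Lemma 2.4** *We have $\Phi(0)-\inf\Phi\le a_0$. Moreover, $\Phi$ is computed by a program of size at most $cJHd$ that satisfies A1 with $\Gamma=cJH^2$, and whose derivative bounds and Hölder constants in A2 are at most $c$.*

*Proof* Since $D_{jk}\le a_j$, we have $\Phi\ge-3H\sum_{j\ge1}(a_j+\omega/4)\ge-a_0$. Also $\Phi(0)\le0$.

Let the program store $\Theta_j=a_{j-1}\theta_j$, $a_j\pi_{jk}$, and $a_j\tau_j$ instead of $\theta_j$, $\pi_{jk}$, and $\tau_j$. In particular,
$$\Theta_{j+1}=Ha_jR(\Theta_j/a_{j-1})+a_j\tau_j .$$
The first term here, the quantity $A_j$, and the coordinates of $S_{jk}$ are univariate operations of the form $\Theta\mapsto\alpha\psi(\Theta/a_{j-1})$. In each of them $0<\alpha\le\min\{a_{j-1},a_{j-1}^\nu\}$, and the derivatives of $\psi$ of orders $1,\dots,p+1$ are bounded by $c$. Since $\alpha\le a_{j-1}^i$ for every real $i\in[1,\nu]$, the required derivatives and Hölder constants are at most $c$.

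All the other operations are maxima, or affine functions of at most two variables with slopes at most $3$ in modulus. There are at most $cJHd$ operations.

Change one perturbation $e_i$ by $\eta$, with the others fixed at arbitrary values. If step $i$ is an input or an operation of level $j$, the variables of that level, including $\Theta_{j+1}$, change by at most $3H|\eta|$. The estimate (18) uses only global Lipschitz constants, so it remains valid in the perturbed program. Since $35Ha_{j+1}\le a_j$, it shows that the variables of later levels change by no more than $\Theta_{j+1}$ does.

Wherever step $i$ lies, each $b_{jk}$ and each term of (17) therefore changes by at most $cH|\eta|$, and the partial sums change by at most $cJH^2|\eta|$. Changing the perturbations one at a time proves A1. □

The next lemma says that a stationary point must contain all the keys of the root.

**Lemma 2.5** *If $\tau_1(x)<H$, then $\|g\|\ge0.7/\sqrt d$ for all $g\in\partial_{\omega/1000}\Phi(x)$.*

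*Proof* In this proof the norm of a block is the maximum norm. Let $\delta'=\omega/500$ and let $U$ be the open Euclidean ball with center $x$ and radius $\delta'$.

Starting from $y\in U$, move only the block $(j,k)$, by a vector of norm $h$. Then $\theta_1,\dots,\theta_j$ do not change, while $\tau_j$ and $\theta_{j+1}$ change by at most $3h/a_j$. By (18), for $i\ge j$, the quantities $\tau_i$ and $\theta_{i+1}$ change by at most
$$3(35H)^{i-j}h/a_j\le3(0.035)^{i-j}h/a_i .$$
Hence each $D_{ik'}$ with $i>j$ changes by at most $0.03\,(0.035)^{i-j-1}h/H$, and each $b_{ik'}$ changes by at most $3\omega h/a_J$. The total effect of these changes on $\Phi$ is at most $(0.09/0.965+0.09)h\le h/5$. Apart from this, $\Phi$ changes like
$$\Psi(z)=\|z\|-3\big(A_j+b_{jk}-\|z-S_{jk}\|\big)_+ ,$$
where $A_j$, $S_{jk}$, and $b_{jk}$ are frozen at their values at $y$.

It is therefore enough to find a block and a vector $w\in\mathbb R^d$ of norm one such that the directional derivative satisfies
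$$\Psi'(y_{jk};w)\le-0.9\quad\text{for all }y\in U. \tag{19}$$
Indeed, every gradient of $\Phi$ in $U$, and hence every $g\in\partial_{\omega/1000}\Phi(x)$, then satisfies $g_{jk}^Tw\le-0.7$.

Suppose that $\theta_j$ is constantly equal to a node $\kappa$ on $U$. Write $a=a_j$, $S=a\,u_{j\kappa k}$, $\xi=x_{jk}$, and $z=y_{jk}$, so that $\|z-\xi\|<\delta'$. We will use the inequality $\phi'(z;v)\le\phi(z+v)-\phi(z)$ for convex $\phi$. There are two cases in which (19) holds.

(a) *$D_{jk}+b_{jk}>0$ on $U$ and $\|\xi-S\|\ge a/4$.* The derivative of $\|\cdot-S\|$ at $z$ along $S-\xi$ is at most $2\delta'-\|\xi-S\|$. So $w=(S-\xi)/\|S-\xi\|$ gives $\Psi'(z;w)\le1+3(-1+8\delta'/a)\le-0.9$.

(b) *$\|\xi-S\|\ge a+\omega/8$.* Then $\|\xi\|\ge\omega/8$, and we take $w=-\xi/\|\xi\|$. The derivative of $\|\cdot\|$ at $z$ along $w$ is at most $-1+16\delta'/\omega\le-0.9$. The derivative of $\|\cdot-S\|$ along $-\xi$ is at most $(a+\delta')-(a+\omega/8-\delta')<0$. So the second term of $\Psi$ does not increase along $w$.

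Assume, for a contradiction, that (19) holds for no block and no $w$. Consider a level $j$ as above. If $D_{jk}\in[a/3,2a/3]$ at some point of $U$, then $D_{jk}+b_{jk}\ge a/3-2\delta'-\omega H>0$ on $U$ and $\|\xi-S\|\ge a/3-\delta'\geq a/4$. This is case (a), which is excluded.

Thus each $\pi_{jk}$ is identically $0$ or identically $1$ on $U$, and $\tau_j$ is a constant integer. If $\tau_j<H$ and $j<J$, then $\theta_{j+1}$ is constantly equal to the node $H\kappa+\tau_j$, and the argument applies to level $j+1$.

Starting at level 1, we reach in this way a level $j$ with $\tau_j<H$ and $\tau_{j+1}=H$ on $U$. Some $k\le\tau_j+1$ has $\pi_{jk}=0$. For this block, $\|\xi-S\|\ge2a/3$ and $b_{jk}=\omega/4$ on $U$. Since (b) fails, $D_{jk}>-\omega/8-\delta'$ on $U$. Hence (a) holds, which is a contradiction. □

It remains to show that the keys of the root are expensive to find.

**Lemma 2.6** *Let the keys be independent and uniformly distributed. An algorithm that makes fewer than $H^J$ evaluations of $\Phi$ outputs a point with $\tau_1=H$ with probability at most $1/4$.*

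*Proof* By conditioning on its random choices, we may assume that the algorithm is deterministic. At a point $x$, call the node $\kappa$ of level $j$ *current* if $|\theta_j-\kappa|\le1/4$. Only the keys of current nodes affect $\Phi$ near $x$. If level $j$ has no current node, then $D_{jk}\le0$. If $\kappa$ is current, then
$$D_{jk}\le\min_i\ (u_{j\kappa k})_i\,(x_{jk})_i .$$
So $D_{jk}>0$ only if the block matches its current key.

We answer a query $x$ as follows. For $j=1,\dots,J$ in turn, we test whether each block of level $j$ matches its current key, if there is one, and report the outcomes. These determine $\pi_{jk}$, $\tau_j$, and $\theta_{j+1}$ at $x$. We then *disclose* every current key for which $b_{jk}(x)\ge0$.

If a current key is neither matched nor disclosed, then $D_{jk}\le0$ and $b_{jk}<0$ at $x$. In that case $\pi_{jk}$ and $(D_{jk}+b_{jk})_+$ vanish near $x$. Thus our answer determines the germ of $\Phi$ at $x$.

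Regard the output as one more query, so that there are at most $H^J$ queries. Call a test *lucky* if it succeeds on a key that has not been disclosed earlier. Until the first lucky test, each undisclosed key is conditionally uniform on the sign vectors not excluded by failed tests. There are at least $2^d-H^J\ge2^{d-1}$ such vectors. The number of tests is at most $JH^{J+1}\le2^d/8$. So a lucky test occurs with probability at most $1/4$.

Assume that no test is lucky. Since $b_{jk}$ is nonincreasing in $k$, the disclosed keys of a node $\kappa$ of level $j$ always form an initial segment, say $1,\dots,i$. When $\kappa$ is current we have $\tau_j\le i$. If the query discloses a new key $k$ of this node, then $b_{jk}\ge0$ implies
$$k=i+1,\qquad i-\tfrac14\le\tau_j\le i,\qquad\tau_{j+1}\ge H-\tfrac14 .$$
In particular, a query discloses at most one new key per level. If $j<J$, the second relation says that the child $H\kappa+i$ is current. The third says that all the keys of this child are matched, and hence were disclosed earlier.

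Consequently, a node is fully disclosed only after all its children are. An output with $\tau_1=H$ requires that the root was fully disclosed before. Then all $H^J$ keys of level $J$ were disclosed, which takes at least $H^J$ evaluations. □

*Proof of Theorem 2.3* Let $\rho=c_1\bar r$, where $c_1\ge1$ is a constant, and define
$$f(x)=\varepsilon\cdot2d\rho\,\Phi(x/\rho).$$
To compute $f$, multiply all the variables of the program of Lemma 2.4 by $\rho$, append a multiplication by $2d$, and take $G=\varepsilon$. The Hölder constants become $c\rho^{1-\nu}$, which is at most $\bar r^{1-\nu}=L/G$ if $c_1$ is large enough. Since $\bar r\le1$, the derivatives of orders $1,\dots,p$ are at most $\max\{2d,cL/\varepsilon\}$.

We have $d\le cJ\log_2H$. So, if $c_0$ is large enough, the size is at most $t$, A1 holds with $\Gamma=t^2$, and A2 holds with $K=tL/\varepsilon$. Moreover, by (16),
$$f(0)-\inf f\le2d\varepsilon\rho a_0\le\Delta\qquad\text{and}\qquad\delta\le\bar ra_J/t\le\rho\omega/1000 .$$
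By Lemma 2.5, if $\tau_1(x/\rho)<H$, all the elements of $\partial_\delta f(x)$ have norm at least $1.4\sqrt d\,\varepsilon>\varepsilon$. By Lemma 2.6, the probability of success, averaged over the keys, is at most $1/4$. Hence it is at most $1/4$ for some choice of the keys. □

We finally compare the two bounds. Let $Q$ be the least number of evaluations with which some randomized algorithm finds a $(\delta,\varepsilon)$-stationary point, with probability at least $1/2$, for every $f\in\mathcal P(t,t^2,\varepsilon,tL/\varepsilon,L)$ with $f(0)-\inf f\le\Delta$.

**Corollary 2.1**

*(i) Fix $\alpha>1/(\nu-1)$. If $L=\Delta=1$, $\delta=\varepsilon^\alpha$, and $t=\lceil\log_2(1/\varepsilon)\rceil^4$, then $Q=\varepsilon^{-\nu/(\nu-1)+o(1)}$ as $\varepsilon\to0$.*

*(ii) If $L=\varepsilon=1$, $\Delta=t$, and $\delta=2^{-t}$, then $Q=t^{\Theta(\log t)}$ as $t\to\infty$.*

*(iii) Fix $\alpha_1\ge2$ and $\alpha_2\ge1$. If $L=\Delta=1$, $T=t^{\alpha_1}$, and $\bar r/\delta=t^{\alpha_2}$, then, for all sufficiently large $t$,*
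$$t^{\,\alpha_1+\log_\nu\alpha_2-c}\le Q\le t^{\,\alpha_1+\log_\nu\alpha_2+c}.$$

*Proof* By Markov's inequality, $Q$ is at most twice (15). This gives the upper bounds, because:

- in (i), $\Lambda=O(\log(1/\varepsilon))$ and $\ell=O(\log\log(1/\varepsilon))$;
- in (ii), $\Lambda=O(t)$ and $\ell=O(\log t)$;
- in (iii), $\Lambda=O(\log t)$ and $\ell\le\log_\nu\alpha_2+c$.

The lower bounds follow from Theorem 2.3. With each of the following choices, (16) holds for large $t$.

In (i), take $H=\lceil\log_2(1/\varepsilon)\rceil$, $q_2=0$, and the largest $q_1$ with $t(1000H)^{q_1}\le T$. Then $J\le cH$ and $H^J=T^{1-o(1)}$.

In (ii), take $H=\lceil\sqrt t\,\rceil$, $q_1=0$, and $q_2=\lfloor\frac12\log_\nu t\rfloor$.

In (iii), take $H=\lfloor t/(\log t)^2\rfloor$, $q_1=\lfloor\alpha_1\rfloor-1$, and the largest $q_2$ with $1+(\nu^{q_2}-1)/(\nu-1)\le\alpha_2$. Then $q_2\ge\log_\nu\alpha_2-c$, and $H^J\ge t^{J-1}$ for large $t$. □

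## 3 Conclusions

The theory of [18] shows that the complexity of regularization is determined by the accuracy of the model. The results above show that, for well-conditioned programs, the model does not have to be known. It is enough that an accurate model belongs to a list of moderate logarithmic size at each of a few scales. For these objectives, hidden kinks leave the high-order exponent unchanged. Their price is a quasi-polynomial factor, and Theorem 2.3 shows that such a factor is necessary.

These are statements about information. The lists of Lemma 2.2 are exponentially long and the subproblems (5) are solved globally, so Algorithm 2.1 is not proposed as a practical method for the whole class. Lemma 2.1, on the other hand, applies to any collection of surrogates that satisfies (3), including short ones suggested by an application.

Several questions remain open. The bound (15) requires the parameters of the class to be known. It depends on the dimension through $t$, and it is polynomial in $\Gamma$, which may be large for deep programs. The upper bound holds for every $G\ge\varepsilon$, whereas the lower bound uses $G=\varepsilon$, so we have not proved optimality of the exponent for fixed $G$ as $\varepsilon\to0$. It would also be interesting to identify natural subclasses for which the median model can be replaced by one that is cheap to update and minimize.
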